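\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\df}{\mathrm{d}}

\title{\bf Exact conditions for the multivariate strong invariance principle
for time in-homogeneous cyclic MCMC samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic scan Gibbs and Metropolis within Gibbs algorithms generate cyclic
Markov chains, whose output analysis rests on a strong invariance principle (SIP).
Li and Qin proved a multivariate SIP for such chains under a one-step minorization,
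with an error exponent above $1/4$.
We treat every Harris ergodic cyclic chain and every regular rate $\phi$ from
$\log n$ to $n^\kappa$, $\kappa<1/2$.
An SIP with rate $\phi$ holds if the partial sums oscillate by $O(\phi(n))$ during
the $n$th regeneration tour and this tour lasts $O(\phi(n)^2\log n)$ steps.
Given the first condition, the second is also necessary unless the Gaussian limit is
zero. Thus the error $o(n^{1/p})$ requires slightly less than $p/2$ moments of the
tour length $\tau$, where earlier results use $p$ moments. The error $O(\log n)$
requires an exponential moment of $\tau^{1/3}$, where earlier results use one of $\tau$.
\end{abstract}

\section{Introduction}

Many Markov chain Monte Carlo (MCMC) algorithms apply a fixed list of transition
kernels in turn, each preserving a target distribution $\pi$. The resulting chain
$\{X_t\}_{t=0}^\infty$ is called cyclic. For $f:\mathcal X\to\R^d$, the sample mean
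estimates $\theta=\pi(f)$ with error $S_n/n$, where
$S_n=\sum_{t=1}^n(f(X_t)-\theta)$.
We say that a strong invariance principle (SIP) holds with rate $\phi$ if an extension
of the probability space carries a standard $d$ dimensional Brownian motion $B$ such that
\begin{equation}\label{eq:sip}
\|S_n-\Gamma B(n)\|=O(\phi(n))\quad\text{almost surely}
\end{equation}
for some constant matrix $\Gamma$. If $\phi(n)=o(\sqrt n)$, then $\Gamma\Gamma^\top$
is the covariance matrix in the central limit theorem. The rate governs the batch
lengths for which this matrix is known to be estimated consistently \citep{VFJ}.

\citet[Theorem 3]{LQ} proved \eqref{eq:sip} for cyclic chains with $\phi(n)=n^\varrho$,
for any $\varrho>\max\{1/p,1/4\}$. They assume $\pi(\|f\|^{p'})<\infty$ with $p'>p>2$,
a nonsingular asymptotic covariance matrix, and the existence of an auxiliary chain
that has a one-step minorization and is polynomially ergodic of order
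\begin{equation}\label{eq:LQ}
q>p-1+p^2/(p'-p).
\end{equation}
The exponent $1/4$ also limits the results of \citet{CC} and \citet{BV} for
homogeneous chains.

Several works go below $1/4$. \citet{MR} reached the rate $\log n$ of \citet{KMT} for
bounded scalar functions of geometrically ergodic chains. \citet{PYZ} obtained the
multivariate rate $n^{1/p}\log n$ under drift conditions and a one-step minorization.
\citet{CDM} obtained powers of $\log n$ under stretched exponential coupling rates.
The results closest to ours involve the length $\tau$ of a regeneration tour and the
oscillation $M$ of the partial sums during it. For independent tours, \citet{BSa,BSb}
proved the error $O(\log n)$ when $M$ and $\tau$ both have exponential moments, and
$o(n^{1/p})$ when both have $p$ moments. \citet{LW} recently proved the error
$o(n^{1/p})$ for vector functions of i.i.d.\ sequences, and transferred it to
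dependent excursions with return times in $L^p$.

These assumptions on $\tau$ are natural when $M$ is comparable to $\tau$. In general
they are much stronger than necessary, and we find the exact requirement. Its two
principal cases are as follows.
\begin{center}
\begin{tabular}{llll}\hline
Error & Condition on $M$ & Earlier condition on $\tau$ & Exact condition on $\tau$\\ \hline
$o(n^{1/p})$ & $EM^p<\infty$ & $E\tau^p<\infty$ & $E\{\tau/\log(1+\tau)\}^{p/2}<\infty$\\
$O(\log n)$ & $Ee^{cM}<\infty$ & $Ee^{c\tau}<\infty$ & $E\exp(c\tau^{1/3})<\infty$\\ \hline
\end{tabular}
\end{center}
Given the second column and a nonzero Gaussian limit, the last column is necessary and
sufficient for each individual chain. No one-step minorization is assumed, the
covariance matrix may be singular, and the initial distribution is arbitrary.
The theorem of \citet{LQ} follows with weaker hypotheses and error $o(n^{1/p})$.

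The threshold reflects the fact that the longest stretch of $[0,n]$ on which a Brownian
path oscillates by at most $\phi(n)$ has length of order $\phi(n)^2\log n$ \citep{CR}.
To attain it, a coupling must place the long tours at these rare flat stretches.
Lemma~\ref{lem:stage} does this, and is the main new ingredient.

Section~\ref{sec:pre} collects background. Section~\ref{sec:main} states the results
and derives the main theorem from a series of lemmas, which are proved in the
Appendix. Section~\ref{sec:ex} gives an example.

\section{Preliminaries}\label{sec:pre}

\subsection{Time in-homogeneous cyclic Markov chains}

Let $(\mathcal X,\mathcal F)$ be countably generated, and let $K_1,\dots,K_k$,
$k\ge1$, be transition kernels that preserve $\pi$. For $j\ge0$ and $1\le i\le k$, the
state $X_{kj+i}$ is drawn from $K_i(X_{kj+i-1},\cdot)$. Put $\tilde K=K_1\cdots K_k$.
Throughout, the law of $X_0$ is arbitrary, $\pi(\|f\|)<\infty$, and $\tilde K$ is Harris
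ergodic, meaning that $\|\tilde K^t(x,\cdot)-\pi\|_{\rm TV}\to0$ for every $x$.
Then $S_n/n\to0$ almost surely \citep[Theorem 1]{LQ}. Let
\[
\beta(t)=\int\|\tilde K^t(x,\cdot)-\pi\|_{\rm TV}\,\pi(\df x).
\]
We call the chain polynomially ergodic of order $q>0$ if $\beta(t)=O(t^{-q})$, and
geometrically ergodic if $\beta(t)=O(e^{-ct})$ for some $c>0$. The pointwise
definitions of \citet{LQ} imply these.

\subsection{Regeneration}

Harris ergodicity provides an integer $m_0\ge1$, a function $h:\mathcal X\to[0,1]$ with
$\pi(h)>0$, and a probability measure $\mu$ such that
$\tilde K^{m_0}(x,\cdot)\ge h(x)\mu(\cdot)$. Fix any such triple and put $L=km_0$.
Given the chain, draw independent Bernoulli variables $\iota_j$, $j\ge0$. The success
probability of $\iota_j$ is the density of $h(X_{jL})\mu$ with respect to
$\tilde K^{m_0}(X_{jL},\cdot)$, evaluated at $X_{(j+1)L}$. The times $(j+1)L$ with
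$\iota_j=1$ are the regeneration times $T_1<T_2<\cdots$. The $i$th tour is the finite
sequence $(f(X_t)-\theta:T_i<t\le T_{i+1})$. Its length and oscillation are
\[
\tau_i=T_{i+1}-T_i,\qquad M_i=\max_{T_i\le t\le T_{i+1}}\|S_t-S_{T_i}\|.
\]
We write $\tau=\tau_1$ and $M=M_1$.

The following facts are standard; see \citet[Chapters 4 and 5]{Num} and
\citet[Section 17.3]{MT}. The $T_i$ are finite, and the $\tau_i$ are i.i.d.\ with mean
$L/\pi(h)$. The states $z_i=X_{T_i}$ are i.i.d.\ with law $\mu$. Given all of them, the
tours are independent, and the law of the $i$th is a fixed kernel evaluated at
$(z_i,z_{i+1})$. Given $z_i$, the length $\tau_i$ is independent of $z_{i+1}$.
In particular, the tours form a stationary 1-dependent sequence whose law does not
depend on that of $X_0$.

\subsection{Rates and couplings}

Call $\phi>0$ \emph{admissible} if, for some $\kappa<1/2$ and $x_0\ge e$,
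\[
\phi(x)/\log x\ \text{ is nondecreasing and }\ \phi(x)/x^\kappa\
\text{ is nonincreasing on }[x_0,\infty).
\]
Then $\phi$ is continuous and increasing there, and $\phi(cx)\le c^\kappa\phi(x)$ for
$c\ge1$. Put
\[
\psi(x)=\phi(x)^2\log x,\qquad\text{so that}\quad \psi(x)=O(x^{1/2+\kappa}).
\]
For a nondecreasing function $\chi$, write $Z\in\T(\chi)$ if
$\sum_nP(Z>c\chi(n))<\infty$ for some $c>0$. If $Z_1,Z_2,\dots$ are nonnegative,
identically distributed and 1-dependent, the Borel--Cantelli lemmas give
\begin{equation}\label{eq:BC}
Z_1\in\T(\chi)\iff Z_n=O(\chi(n))\text{ almost surely}.
\end{equation}

Call a law $F$ on $\R^D$ \emph{$c_0$-regular} if $\int e^{\|x\|/c_0}F(\df x)\le c_0$
and its covariance matrix is at least $I/c_0$. The only strong approximation theorem
that we use is the following.

\begin{lemma}[\citealp{Zai}, Theorem 3 and Section 3]\label{lem:Z}
There is $C=C(D,c_0)$ with the following property. For $n\ge2$, any sequence of at most
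$n$ independent vectors with $c_0$-regular laws can be coupled with independent Gaussian
vectors having the same means and covariances so that, with probability at least
$1-n^{-2}$, all corresponding partial sums differ by at most $C\log n$.
\end{lemma}

Zaitsev's theorem covers centered laws that satisfy a Bernstein moment condition and
have covariances bounded above and below. After centering, $c_0$-regularity gives both,
with constants depending only on $c_0$.

The objects that we couple take values in Polish spaces. Hence couplings with a common
marginal can be glued, and a coupling can be realized on an extension of any space
carrying one of its marginals \citep[Theorem 6.10]{Kal}. When Lemma~\ref{lem:Z} is
applied conditionally, the coupling can be chosen measurably. This follows from
\citet[Corollary 5.22]{Vil} with the cost $\min\{1,(\Delta-C\log n)_+\}$, where
$\Delta$ is the largest difference of partial sums. The constants $c$ and $C$ may
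change from line to line.

\section{Main Results}\label{sec:main}

\subsection{Necessary and sufficient conditions for an SIP}\label{ssec:cond}

Call $f$ \emph{nondegenerate} if $S_n/\sqrt n$ does not tend to zero in probability.

\begin{theorem}\label{thm:main}
Let $\phi$ be admissible.
\begin{enumerate}
\item[(i)] If $M\in\T(\phi)$ and $\tau\in\T(\phi^2\log)$, then an SIP holds with rate
$\phi$. The matrix $\Gamma$ does not depend on the initial distribution.
\item[(ii)] Suppose that $M\in\T(\phi)$ and $f$ is nondegenerate. Then an SIP holds
with rate $\phi$ if and only if $\tau\in\T(\phi^2\log)$.
\item[(iii)] Suppose that $\tau\in\T(\phi^2/\log)$. Then an SIP holds with rate $\phi$
if and only if $M\in\T(\phi)$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{ssec:reg} to \ref{ssec:proof}. We first record some
consequences.

\begin{corollary}\label{cor:mom}
Let $p>2$.
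\begin{enumerate}
\item[(i)] Suppose that $EM^p<\infty$. If $E\{\tau/\log(1+\tau)\}^{p/2}<\infty$, an SIP
holds with error $o(n^{1/p})$. For nondegenerate $f$, this condition is necessary even
for the error $O(n^{1/p})$.
\item[(ii)] Suppose that $Ee^{cM}<\infty$ for some $c>0$. If
$E\exp(c'\tau^{1/3})<\infty$ for some $c'>0$, an SIP holds with error $O(\log n)$.
For nondegenerate $f$, this condition is necessary.
\end{enumerate}
\end{corollary}

Convergence rates control $\tau$ through the next lemma, which is of a classical type.

\begin{lemma}\label{lem:tau}
If $\beta(t)=O(t^{-q})$ with $q>0$, then $E\tau^{q'}<\infty$ for all $q'<q+1$.
If $\beta(t)=O(\exp(-ct^b))$ with $c>0$ and $0<b\le1$, then $E\exp(c'\tau^b)<\infty$
for some $c'>0$.
\end{lemma}

Call $A\in\mathcal F$ \emph{small} if, for each of the $k$ homogeneous subchains
$\{X_{kt+i}\}_{t\ge0}$, some power of its kernel dominates a fixed nonzero measure at
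all points of $A$.

\begin{corollary}\label{cor:erg}
Let $p>2$.
\begin{enumerate}
\item[(i)] Under polynomial ergodicity of order $q>p/2-1$, an SIP with error
$o(n^{1/p})$ holds if and only if $EM^p<\infty$. Under geometric ergodicity, an SIP
with an admissible rate $\phi$ holds if and only if $M\in\T(\phi)$.
\item[(ii)] If $\pi(\|f\|^{p'})<\infty$ for some $p'>p$, and the chain is polynomially
ergodic of order $q>p-1+p(p-1)/(p'-p)$, then an SIP holds with error $o(n^{1/p})$.
\item[(iii)] Let $f$ be bounded and equal to $\theta$ outside a small set. Then
polynomial ergodicity of order $q>0$ gives the error $o(n^{1/p})$ whenever $p<2q+2$,
and $\beta(t)=O(\exp(-ct^{1/3}))$ gives the error $O(\log n)$.
\end{enumerate}
\end{corollary}

Lemma~\ref{lem:tau} and the corollaries are proved in Appendix~\ref{app:A}.

\begin{remark}
By Lemma 2 of \citet{LQ}, their hypotheses make $\tilde K$ polynomially ergodic of an
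order satisfying \eqref{eq:LQ}. So Corollary~\ref{cor:erg}(ii) contains their
Theorem~3. Part (iii) covers $f=(g-E_\pi[g\mid A])1_A$ with $g$ bounded and $A$ small,
which is the function that governs the error in estimating a conditional expectation.
It applies even when $q\le1$, in which case $\tau$ may have infinite variance.
\end{remark}

\subsection{A regenerative construction}\label{ssec:reg}

We first remove the dependence between tours. Given i.i.d.\ pairs
$(Y_j,\zeta_j)\in\R^d\times\{1,2,\dots\}$, define their \emph{reward process} by
\[
S^*(t)=\sum_{j:\ \zeta_1+\dots+\zeta_j\le t}Y_j,\qquad t\ge0.
\]

\begin{lemma}\label{lem:iid}
Let $\phi$ be admissible, $M\in\T(\phi)$ and $\tau\in\T(\psi)$. On an extension of the
probability space there are a finite random time $T^*$ and i.i.d.\ pairs
$(Y_j,\zeta_j)$ such that $EY_1=0$, $\|Y_1\|\in\T(\phi)$, $\zeta_1\in\T(\psi)$, and
\[
\|S_{T^*+n}-S^*(n)\|=O(\phi(n))\quad\text{almost surely}.
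\]
The law of the pairs does not depend on the initial distribution.
\end{lemma}

The proof, in Appendix~\ref{app:B}, makes blocks independent by conditioning on their
boundary variables, an idea of \citet{BLW}.

\subsection{Removing long steps from a random walk}\label{ssec:walk}

We view the pairs as steps of a random walk in space-time $\R^{d+1}$, whose points are
written $x=(y,s)$ with $y\in\R^d$. Only the curve traced by the walk matters, so one
step may be replaced by many. Let $\Pol_n(F)$ be the polygonal line formed by the first
$n$ steps of a walk started at $0$ with step law $F$. For sets $A$ and $A'$, put
$\exc(A,A')=\sup_{x\in A}\inf_{x'\in A'}\|x-x'\|$. This quantity satisfies the triangle
inequality. We write $|\nu|$ for the mass of a measure $\nu$ and $\delta_x$ for a
point mass.

\begin{lemma}\label{lem:stage}
Given $d$ and $c_0$, there are constants $A_0$ and $C$ for which the following holds.
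Let $\gamma=\mathcal N(m,V)$ on $\R^{d+1}$, with $I/c_0\preceq V\preceq c_0I$. Let $\rho$
be a probability measure with $\rho\{0\}\ge1/2$ and $\int\|x\|^2\df\rho\le1$, and suppose
that $\gamma*\rho$ has mean $(0,\vartheta)$ with $1/2\le\vartheta\le2$. Let $r\ge2$ be an
integer and $N=r^4$. Let $\nu\le\rho$ be a measure on
$\{(y,s)\ne0:\|y\|\le r,\ 0\le s\le r^3\}$ with $|\nu|\le e^{-A_0r}$. Then
\[
\rho'=\rho-\nu-(N^2-1)|\nu|\delta_0
+\int\Big\{\tbinom{N+1}2\delta_{x/N}+\tbinom N2\delta_{-x/N}\Big\}\nu(\df x)
\]
is a probability measure with the same mean and covariance as $\rho$. For $n\ge2$ and
$n'=n\lceil3r^3\log n\rceil$, there is a coupling under which, with probability at least
$1-Cn^{-2}$,
\[
\exc\big(\Pol_n(\gamma*\rho),\Pol_{n'}(\gamma*\rho')\big)
\le C\Big(r+\frac{\log n}r+\sqrt{\log n}\Big).
\]
\end{lemma}

The lemma replaces jumps of duration up to $r^3$ by jumps of norm at most one. Summed
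over dyadic $r\le2\log n$, its errors are $O(\log n)$. In the proof, a long jump is
shortened through many small exchanges, each preserving two moments. The intermediate
lengths are supplied by stretches on which the walk happens to stay near a straight line.

Once the long steps are gone, the walk can be compared with a Brownian graph.

\begin{lemma}\label{lem:embed}
Let $F$ be $c_0$-regular on $\R^{d+1}$ with mean $(0,\vartheta)$,
$1/2\le\vartheta\le2$. Let $\vartheta\Sigma'$ be the covariance matrix of its first $d$
coordinates. For $n\ge2$, the walk can be coupled with a Brownian motion $W$ of
covariance $\Sigma'$ so that, with probability at least $1-Cn^{-2}$,
\[
\exc\big(\Pol_n(F),\{(W(t),t):t\ge0\}\big)\le C\log n,\qquad C=C(d,c_0).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:C}. Lemma~\ref{lem:embed} samples $W$ at
first passage times and glues two couplings along a common Gaussian walk. This device
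appears in \citet[Theorem 2.15]{LW}, and \citet{MR} used a Poisson process for the
same purpose.

\subsection{Establishing the SIP}\label{ssec:proof}

The last two lemmas lead to a coupling over a finite horizon.

\begin{lemma}\label{lem:finite}
Let $\phi$ be admissible. Let $S^*$ be the reward process of i.i.d.\ copies of
$(Y,\zeta)$, where $EY=0$ and $\Var Y=(E\zeta)I$. Suppose that
\[
R=\inf\{x\ge x_0:\|Y\|\le\phi(x),\ \zeta\le\psi(x)\}
\]
has finite mean. There is $C$ such that, for each large $n$, $S^*$ can be coupled with
a standard Brownian motion $B$ so that
\[
P\Big(\sup_{t\le n}\|S^*(t)-B(t)\|>C\phi(n)\Big)\le nP(R>n)+n^{-1}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:D}. It reduces general rates to the logarithmic one
by truncation and scaling, as \citet{Sak} did for independent summands.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Take the pairs from Lemma~\ref{lem:iid}. It suffices to approximate their reward
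process, since $B(T^*+n)-B(n)=O(\sqrt{\log n})$ almost surely for any Brownian motion
$B$ and any finite $T^*$. If $\Var Y_1=0$, take $\Gamma=0$. Otherwise restrict to the
range of $\Var Y_1$ and change coordinates linearly so that $\Var Y_1=(E\zeta_1)I$.
After multiplying $\phi$ by a constant, we have $ER<\infty$ in Lemma~\ref{lem:finite}.

For $j\ge j_0$, with $j_0$ large, let $n_j=\lceil\phi^{-1}(2^j)\rceil$. Admissibility
gives $n_{j+1}\ge2n_j$, $\phi(n_j)\asymp2^j$ and $\log n_{j+1}=O(2^j)$. Let
$(S^{(j)},B^{(j)})$ be independent couplings from Lemma~\ref{lem:finite}, with horizons
$n_{j+1}$.

Build one sequence of pairs as follows. Use an independent supply of pairs until the
first renewal epoch at or after $n_{j_0}$. If $n_j+O_j$ is the first renewal epoch at or
after $n_j$, use the pairs of $S^{(j)}$ from then until the first epoch at or after
$n_{j+1}$. Each switch depends only on pairs already used, so the resulting pairs are
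i.i.d.\ with the correct law. Call their reward process $S^*$. Let $B$ be an independent
Brownian motion on $[0,n_{j_0}]$, continued by $B(n_j+t)=B(n_j)+B^{(j)}(t)$ for
$0\le t\le n_{j+1}-n_j$. This is a standard Brownian motion.

Almost surely, the following hold for all large $j$.
\begin{enumerate}
\item[(a)] $\sup_{t\le n_{j+1}}\|S^{(j)}(t)-B^{(j)}(t)\|\le C2^j$. Indeed,
$\sum_jn_jP(R>n_j)\le2ER$ and $\sum_jn_j^{-1}<\infty$.
\item[(b)] $O_j\le2^j$. Summing over the last epoch before $n_j$ gives
$P(O_j>2^j)\le E(\zeta_1-2^j)_+$. This is summable because $\zeta\le CR^{1/2+\kappa}$
implies $E\zeta\log\zeta<\infty$.
\item[(c)] The increments of $B^{(j)}$ over subintervals of $[0,n_{j+1}]$ of length at
most $2^j$ have norm at most $C2^j$. This follows from Gaussian tail bounds and
$\log n_{j+1}=O(2^j)$.
\item[(d)] $\max_{i\le n_j}\|Y_i\|\le C2^j$, because $\|Y_1\|\in\T(\phi)$.
\end{enumerate}
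For $0\le t\le n_{j+1}-n_j$, the increment $S^*(n_j+t)-S^*(n_j)$ differs from
$S^{(j)}((t-O_j)_+)$ by at most one reward, whose index is at most $n_j$. By (a)--(d),
$S^*-B$ therefore oscillates by $O(2^j)$ on $[n_j,n_{j+1}]$. Summing over $j$ gives
$\|S^*(n)-B(n)\|=O(\phi(n))$. Undo the change of coordinates, and add independent
coordinates to $B$ if the dimension was reduced. This proves (i), and with it the
sufficiency in (ii) and (iii).

(ii) Suppose that \eqref{eq:sip} holds. Nondegeneracy forces $\Gamma\ne0$, so some
coordinate of $\Gamma B$ is a nonzero multiple of a standard scalar Brownian motion $W$.
By \eqref{eq:sip}, \eqref{eq:BC} and the law of large numbers, there is almost surely an
integer $H$ such that, for all large $n$,
\[
T_{n+1}\le Hn,\qquad |W(t)-W(T_n)|\le H\phi(n)\ \text{ for all integers }
t\in[T_n,T_{n+1}].
\]
For a fixed $H$, put $b_n=\lceil16H^2\phi(n)^2\rceil$ and $j_n=\lceil5\log n\rceil$.
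An increment of $W$ of duration $b_n$ has modulus at most $2H\phi(n)$ with probability
less than $1/2$. The probability that this happens for $j_n$ consecutive increments,
starting from some integer $t\le Hn$, is at most $(Hn+1)2^{-j_n}$. This is summable for
each $H$. Hence, almost surely, $\tau_n<b_nj_n=O(\psi(n))$ for large $n$, and
\eqref{eq:BC} gives $\tau\in\T(\psi)$.

(iii) Suppose that \eqref{eq:sip} holds. For some constant $c$, almost surely
$T_{n+1}\le cn$ and $\tau_n\le c\phi(n)^2/\log n$ for large $n$. Gaussian tail bounds
and the Borel--Cantelli lemma give $\|B(t+i)-B(t)\|=O(\phi(n))$, uniformly over integers
$t\le cn$ and $i\le c\phi(n)^2/\log n$. Thus $M_n=O(\phi(n))$, and \eqref{eq:BC} gives
$M\in\T(\phi)$.
\end{proof}

\section{An Example}\label{sec:ex}

Let $\zeta$ have finite mean and support $\{1,2,\dots\}$. On
$\{0,1,\dots\}\times\{-1,1\}$, put $\pi(j,u)=P(\zeta>j)/(2E\zeta)$. The kernel $K_1$
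lowers $j$ by one if $j>0$, and otherwise replaces $j$ by a copy of $\zeta-1$. The kernel
$K_2$ redraws the sign $u$ uniformly. This two-component deterministic scan is Harris
ergodic. With $m_0=1$ and $h=1_{\{j=0\}}$, the tour length $\tau$ has the law of $2\zeta$.

Take $f(j,u)=u1_{\{j=0\}}$. Then $M\le4$. Given the first component, $S_n$ is a sum of
independent signs with bounded integer weights, a positive fraction of which are
nonzero. So $f$ is nondegenerate, and Theorem~\ref{thm:main}(ii) gives the following.
\begin{itemize}
\item If $P(\zeta\ge t)=t^{-\alpha}$ with $\alpha>1$, the rate
$n^{1/(2\alpha)}(\log n)^b$ is attainable exactly when $b>(1-\alpha)/(2\alpha)$.
Results that require $E\tau^p<\infty$ give only exponents above $1/\alpha$, and do not
apply when $\alpha\le2$.
\item If $P(\zeta>t)=\exp(-t^\alpha)$ with $0<\alpha\le1$, the rate $(\log n)^b$,
$b\ge1$, is attainable exactly when $(2b+1)\alpha\ge1$.
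\end{itemize}

Now take $f(j,u)=u$. The rate $\log n$ is attainable for every law of $\zeta$, although
both conditions of Theorem~\ref{thm:main}(i) fail for that rate when $\zeta$ has a
polynomial tail. Thus the side conditions on $M$ in (ii) and on $\tau$ in (iii) cannot
be deleted. The theorem makes no claim when both side conditions fail.

\appendix
\bigskip\noindent{\bf\LARGE Appendix}

\section{Proofs for Section~\ref{ssec:cond}}\label{app:A}

\subsection{Proof of Corollary~\ref{cor:mom}}

For $\phi=\log$, the conditions $M\in\T(\phi)$ and $\tau\in\T(\psi)$ are the two
exponential moment conditions. For $\phi(x)=x^{1/p}$, they are the two power moment
conditions. Only the improvement from $O$ to $o$ remains.

Let $Z=M+\{\tau/\log(1+\tau)\}^{1/2}$, so that $EZ^p<\infty$. Choose $x_j\ge e$ with
$x_{j+1}\ge x_j^2$ and $\sum_{n\ge x_j}P(Z>2^{-j-1}n^{1/p})\le2^{-j}$. Put
$\phi(x_j)=2^{-j}x_j^{1/p}$, and interpolate $\log\phi$ linearly in $\log x$. The slopes
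tend to $1/p$, so $\phi$ is admissible. Also $\phi(x)=o(x^{1/p})$ and $Z\in\T(\phi)$.
For large $n$, $Z\le c\phi(n)$ implies $\tau\le C\psi(n)$. So
Theorem~\ref{thm:main}(i) applies to $\phi$.

\subsection{Proof of Lemma~\ref{lem:tau}}

Take $X_0\sim\pi$. For $t\ge2$, let $p_j=P(\iota_t=\iota_{2t}=\dots=\iota_{jt}=0)$.
The Markov property at time $(jt+1)L$ gives
$p_{j+1}\le(1-\pi(h))p_j+\beta(m_0(t-1))$. Hence
\[
p_j\le(1-\pi(h))^j+\beta(m_0(t-1))/\pi(h).
\]
Take $j$ to be a large multiple of $\log n$, and $t$ of order $n/\log n$. In the
polynomial case this gives $P(T_1>n)=O((\log n/n)^q)$. The renewal process is
stationary, so $P(T_1=iL)=\pi(h)P(\tau\ge iL)$. The first claim follows.

The renewal sequence of $\tau/L$ is $u_0=1$, $u_i=\mu\tilde K^{m_0(i-1)}h$. Since
$\pi\ge\pi(h)\mu$, we have $|u_i-\pi(h)|\le\beta(m_0(i-1))/\pi(h)$. By the renewal
equation, the series
\[
D(z)=1+\sum_{i\ge1}(u_i-u_{i-1})z^i,\qquad Q(z)=\sum_{i\ge0}P(\tau>iL)z^i
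\]
satisfy $DQ=1$ on the closed unit disc, where both converge absolutely. If $b=1$, then
$D$ is analytic and nonzero on a larger disc, and so is $Q$. If $b<1$ and $c'$ is small,
then $D$ lies in the Banach algebra of power series with norm $\sum_i|a_i|\exp(c'i^b)$.
The characters of this algebra are the evaluations on the closed unit disc. By Gelfand's
theorem, $Q=1/D$ lies in it too. Either way, the second claim follows.

\subsection{Proof of Corollary~\ref{cor:erg}}

(i) In both cases, Lemma~\ref{lem:tau} gives $\tau\in\T(\phi^2/\log)$, with
$\phi(x)=x^{1/p}$ in the first. Apply Theorem~\ref{thm:main}(iii) and
Corollary~\ref{cor:mom}(i).

(ii) Let $U=\sum_{T_1<t\le T_2}\|f(X_t)-\theta\|^{p'}$. Comparing the laws of large
numbers for the chain and for the tours gives $EU=\pi(\|f-\theta\|^{p'})E\tau<\infty$.
H\"older's inequality gives $M\le\tau^{1-1/p'}U^{1/p'}$, and then
\[
EM^p\le\big(E\tau^{p(p'-1)/(p'-p)}\big)^{1-p/p'}(EU)^{p/p'}.
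\]
The hypothesis says that $p(p'-1)/(p'-p)<q+1$. So $EM^p<\infty$ by
Lemma~\ref{lem:tau}, and (i) applies.

(iii) Let $A$ be the small set. If $X_t\in A$, the conditional law of the chain a
bounded time later dominates one of finitely many nonzero measures. From each of these
measures, and each residue of time modulo $L$, a later regeneration is certain. So there
are $t_0$ and $\epsilon>0$ such that, given the history up to a visit to $A$, a
regeneration occurs within $t_0$ steps with probability at least $\epsilon$. The number
of visits to $A$ in a tour therefore has a geometric tail, and $Ee^{cM}<\infty$ for some
$c>0$. Apply Lemma~\ref{lem:tau} and Corollary~\ref{cor:mom}.

\section{Proofs for Section~\ref{ssec:reg}}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:iid}}

\emph{Step 1: bounded stretches.}
Choose $t_0$ and $\epsilon_0>0$ such that
$A_0=\{z:P(\tau=t_0\mid z_1=z)>\epsilon_0\}$ has $\mu(A_0)>0$. Let
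$q_H(z,z')=P(\tau=t_0,M\le H\mid z_1=z,z_2=z')$. Since $\tau$ and $z_2$ are independent
given $z_1$, for almost every $(z,z')\in A_0^2$ we have $q_H(z,z')>\epsilon_0$ when $H$
is large. By Fubini's theorem and monotone convergence, there are $H$ and
$A_1\subset A_0$ with $\mu(A_1)>0$ such that, for $z\in A_1$, both sets
\[
\{u\in A_0:q_H(z,u)>\epsilon_0\},\qquad\{u\in A_0:q_H(u,z)>\epsilon_0\}
\]
have measure at least $3\mu(A_0)/4$. Therefore
\[
\int q_H(z,u)q_H(u,z')\,\mu(\df u)\ge\epsilon:=\epsilon_0^2\mu(A_0)/2,
\qquad z,z'\in A_1.
\]

Group the tours into consecutive pairs, called double tours. When both endpoints of a
double tour lie in $A_1$, the display lets us split off from its conditional law a
component of weight $\epsilon$, on which the length is $2t_0$ and the oscillation is at
most $2H$. Realize the choice of component by a Bernoulli$(\epsilon)$ variable $b_i$,
and the remaining randomness by a uniform variable $u_i$. In law, the $i$th double tour
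is then a function of $(v_i,v_{i+1})$, where the $v_i=(z_{2i-1},b_i,u_i)$ are i.i.d.
It has length $2t_0$ and oscillation at most $2H$ whenever $v_i$ and $v_{i+1}$ both lie
in $\mathcal C=\{z\in A_1,\ b=1\}$. We work with this representation and transfer the
result to the original space at the end.

Cut the sequence $(v_i)$ into disjoint windows of $w+1$ terms, where $w\ge4$ is fixed
below. Call a window a \emph{gate} if all its terms lie in $\mathcal C$. Windows are
gates independently, with a fixed positive probability.

\emph{Step 2: conditional moments in a gate.}
Label the terms of a gate $v_0,\dots,v_w$. They are i.i.d., with the law conditioned on
$\mathcal C$. The increment of $S$ across the gate is $G=\sum_{i=0}^{w-1}y_i$, where
$y_i=y(v_i,v_{i+1})$ and $\|y\|\le2H$. Put
$\Lambda=\Var y_1+\Cov(y_1,y_2)+\Cov(y_2,y_1)$. Given $(v_0,v_w)$, only equal or adjacent
summands are correlated, and no such pair involves both $v_0$ and $v_w$. Hence
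\[
E(G\mid v_0,v_w)=m_1(v_0)+m_2(v_w),\qquad
\Var(G\mid v_0,v_w)=w\Lambda+D_1(v_0)+D_2(v_w),
\]
where the $m_i$ are bounded, and the $D_i$ are symmetric and bounded uniformly in $w$.

Write the Hoeffding decomposition as $y(v,v')=Ey_1+y'(v)+y''(v')+y'''(v,v')$. Then
$\Lambda=\Var\{y'(v_1)+y''(v_1)\}+\Var y'''(v_1,v_2)$. If $\Lambda u=0$, then
$u^\top(y'+y'')$ and $u^\top y'''$ vanish almost surely, so $u^\top G$ telescopes to a
function of $(v_0,v_w)$. Thus $G-E(G\mid v_0,v_w)$ lies in the range of $\Lambda$, and
we may project $D_1$ and $D_2$ onto that range. Fix $w$ so large that
$V_i=w\Lambda/2+D_i\succeq w\Lambda/4$ for $i=1,2$.

\emph{Step 3: splitting the gates.}
Condition on the positions of the gates and on all terms except those interior to gates.
The gate increments $G_1,G_2,\dots$ are then independent. After centering, they are
uniformly regular on the range of $\Lambda$. Apply Lemma~\ref{lem:Z} on each index range
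$(2^{2^i},2^{2^{i+1}}]$, and split each Gaussian vector into two independent parts.
(If $\Lambda=0$, no coupling is needed.) This gives conditionally independent vectors
\[
G_j'\sim\mathcal N(m_1(v_0),V_1(v_0)),\qquad G_j''\sim\mathcal N(m_2(v_w),V_2(v_w)),
\]
where $v_0$ and $v_w$ are the end terms of gate $j$. By the Borel--Cantelli lemma,
\begin{equation}\label{eq:gate}
\sum_{i\le j}(G_i-G_i'-G_i'')=O(\log j),\qquad \|G_j'\|+\|G_j''\|=O(\log j)
\quad\text{almost surely}.
\end{equation}

Let $T_j^*$ be the time at which gate $j$ ends, and let $U_j$ be the increment of $S$
from then to the start of gate $j+1$. Define
\[
T^*=T_1^*,\qquad\zeta_j=T_{j+1}^*-T_j^*,\qquad Y_j=G_j''+U_j+G_{j+1}'.
\]
Every gate lasts exactly $2t_0w$ steps. So $(Y_j,\zeta_j)$ is a function of the last
term of gate $j$, the windows between the two gates, the first term of gate $j+1$, and
independent Gaussian noise. These collections are i.i.d.\ in $j$, and hence so are the
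pairs. By \eqref{eq:gate},
\begin{equation}\label{eq:match}
S_{T_j^*}-S_{T^*}-\sum_{i<j}Y_i
=\sum_{i=2}^j(G_i-G_i'-G_i'')+G_j''-G_1''=O(\log j).
\end{equation}

\emph{Step 4: tails.}
After multiplying $\phi$ by a constant, the variables
$R_i=\inf\{x\ge x_0:M_i\le\phi(x),\ \tau_i\le\psi(x)\}$ have finite mean. So
$\max_{i\le n}R_i\le n$ for large $n$. For an integer interval $J$, the Cauchy--Schwarz
inequality applied to odd and even indices gives
$E\prod_{i\in J}R_i^{1/2}\le(ER_1)^{|J|/2}$. Fix $c>0$. By Markov's inequality and the
Borel--Cantelli lemma, almost surely for large $n$, we have
$\sum_{i\in J}\log R_i\le C\log n$ for all intervals $J\subset[1,n]$ with
$|J|\le c\log n$. Since $\phi/\log$ and $\psi/\log$ are nondecreasing, these intervals
satisfy
\[
\sum_{i\in J}M_i\le\frac{\phi(n)}{\log n}\sum_{i\in J}\log R_i\le C\phi(n),
\qquad\sum_{i\in J}\tau_i\le C\psi(n).
\]
The gaps between gates are geometric. So $[T_j^*,T_{j+1}^*]$ consists of $O(\log j)$
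consecutive tours, with indices $O(j)$. It follows that $\zeta_j=O(\psi(j))$ and that
$S$ oscillates by $O(\phi(j))$ on this interval. With \eqref{eq:gate}, we also get
$\|Y_j\|=O(\phi(j))$. Now \eqref{eq:BC} gives the tail conditions, and \eqref{eq:match}
gives the approximation. Finally, $Y_1$ and $\zeta_1$ are integrable, so
\eqref{eq:match} and $S_n/n\to0$ imply $EY_1=0$.

\section{Proofs for Section~\ref{ssec:walk}}\label{app:C}

In this section, constants depend only on $d$ and $c_0$.

\subsection{Proof of Lemma~\ref{lem:stage}}

We may assume that $|\nu|>0$. Note that $\|m\|\le3$, and that $\|x\|\le2r^3$ for
$\nu$-almost every $x$. Define two measures on the integers by
\[
\mathsf a=\delta_N+(N^2-1)\delta_0,\qquad
\mathsf a'=\tbinom{N+1}2\delta_1+\tbinom N2\delta_{-1}.
\]
Each has mass $N^2$, first moment $N$ and second moment $N^2$. Put $\eta=N^2|\nu|$.
If $A_0$ is large, then $\eta\le r^{-3}$, and there is a probability measure $\rho_0$ with
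\begin{align*}
\rho&=(1-\eta)\rho_0+\int\sum_i\mathsf a(i)\delta_{ix/N}\,\nu(\df x),\\
\rho'&=(1-\eta)\rho_0+\int\sum_i\mathsf a'(i)\delta_{ix/N}\,\nu(\df x).
\end{align*}
This proves the first assertion. Let $F_0=\gamma*\rho_0$, with mean $\bar m$. For large
$A_0$,
\begin{equation}\label{eq:F0}
\int\|x\|^2\df\rho_0\le2,\qquad
\|\bar m-(0,\vartheta)\|\le2(\eta+2r^3|\nu|)\le r^{-3}.
\end{equation}

\emph{Step 1: straight stretches.}
Say that a law on finite sequences of steps \emph{imitates} $z$ if the steps add up to
$z+g$ with $g\sim\gamma$, and their polygonal line is within Hausdorff distance
$Cr+\|g\|$ of the segment $[0,z]$. The one-step law $\Delta_z=\gamma*\delta_z$ imitates
$z$. We claim that each $z=(y,s)$ with $\|y\|\le r$ and $-1\le s\le r^3$ is also imitated
by a law $\Pi_z$, measurable in $z$, such that
\begin{equation}\label{eq:dom}
\Pi_z\le e^{Cr}F_0^{\otimes t}\quad\text{for some }t=t(z)\in[1,3r^3].
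\end{equation}

Let $Z_i$ be a walk with step law $F_0$. On a stretch of $j$ steps, write the partial
sums as $(i/j)G+H_i$, $i\le j$, where $G\sim\mathcal N(jm,jV)$ is the sum of the $j$
Gaussian components. A Gaussian bridge is independent of its endpoint, so $(H_i)$ is
independent of $G$. By Doob's inequality, $E\max_i\|H_i-EH_i\|^2\le Cj$.

Take $j=r^2$, and suppose that the centered walk $Z_i-i\bar m$ starts the stretch within
$r$ of $0$. With probability at least $1/2$, we have $\max_i\|H_i-EH_i\|\le Cr$. Given
such $(H_i)$, the centered walk ends the stretch within $r$ of $0$ provided that $G-jm$
falls in a specified ball of radius $r$, whose center has norm at most $Cr$. This has
probability at least $c$, and then the centered walk stays within $Cr$ of $0$ throughout
the stretch. Put $t_1=\lfloor s_+/\vartheta\rfloor\le2r^3$. Using $2r$ stretches and
\eqref{eq:F0}, we get
\[
P\Big(\max_{i\le t_1}\|Z_i-(0,i\vartheta)\|\le Cr\Big)\ge e^{-Cr}.
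\]

Decompose the $r$ steps that follow $t_1$ in the same way, with $j=r$. For these,
$\max_i\|H_i\|\le Cr$ with probability at least $1/2$. Condition on this event and on
the displayed one. The conditioned law has density at most $e^{Cr}$, and the vector
$G\sim\mathcal N(rm,rV)$ of the last stretch remains independent of everything else.
Replace $G$ by $z+g-Z_{t_1}-H_r$, where $g\sim\gamma$ is independent. The conditional
law of the new vector is $\mathcal N(rm+u,V)$ with $\|u\|\le Cr$. Its density with
respect to $\mathcal N(rm,rV)$ is at most
\[
r^{(d+1)/2}\exp\Big\{\frac{u^\top V^{-1}u}{2(r-1)}\Big\}\le e^{Cr}.
\]
Let $\Pi_z$ be the resulting law of the $t=t_1+r$ steps. It satisfies \eqref{eq:dom},
and the steps add up to $z+g$. The first $t_1$ steps follow $[0,z]$ from one end to the
other within distance $Cr$. The last $r$ steps stay within $Cr+\|g\|$ of $z$. This
proves the claim.

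\emph{Step 2: blocks.}
Put $\epsilon=r^{-3}$ and $\omega=(1-\eta)(1-\epsilon)$. In either walk, a step comes
from $F_0$ with probability $1-\eta$. End a block after each step that does not. Also
end a block, with independent probability $\epsilon$, after each step that does. The
blocks are i.i.d., and their concatenation is the walk. Let $\otimes$ denote
concatenation of measures on finite sequences, and put
\[
\mathbf U=\sum_{j\ge0}\omega^jF_0^{\otimes j},\qquad
\mathbf R=\epsilon(1-\eta)\,\mathbf U\otimes F_0.
\]
The block law of the first walk is
\[
\mathbf P=\mathbf R+\int\sum_i\mathsf a(i)\,\mathbf U\otimes\Delta_{ix/N}\,\nu(\df x).
\]
The block law $\mathbf P'$ of the second has $\mathsf a'$ in place of $\mathsf a$. For
each $t\ge1$, we have $\mathbf R\ge\epsilon\omega^t\,\mathbf U\otimes F_0^{\otimes t}$.
Since $\omega\ge(1-r^{-3})^2$, \eqref{eq:dom} gives
\begin{equation}\label{eq:dom2}
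\mathbf U\otimes\Pi_z\le e^{Cr}\mathbf R.
\end{equation}

\emph{Step 3: small exchanges.}
For $-1\le l\le N-3$, let
\[
\mathsf p_l=\delta_{l+3}+3\delta_{l+1},\qquad
\mathsf p_l'=3\delta_{l+2}+\delta_l,\qquad w_l=\tbinom{N-1-l}2.
\]
The laws $\mathsf p_l/4$ and $\mathsf p_l'/4$ both have mean $l+3/2$ and variance $3/4$.
The generating function of $\mathsf a-\mathsf a'$ has a triple zero at $1$. Dividing it
by $(u-1)^3$ gives $\sum_lw_lu^l$. Equivalently,
$\mathsf a-\mathsf a'=\sum_lw_l(\mathsf p_l-\mathsf p_l')$. So we may define
\[
\mathsf e=\sum_lw_l\mathsf p_l-\mathsf a=\sum_lw_l\mathsf p_l'-\mathsf a'.
\]
This measure is nonnegative, because $\mathsf a$ and $\mathsf a'$ have disjoint supports.
It lives on $\{-1,\dots,N\}$ and has mass at most $4\binom{N+1}3\le N^3$. By
\eqref{eq:dom2},
\[
\mathbf E:=\int\sum_i\mathsf e(i)\,\mathbf U\otimes\Pi_{ix/N}\,\nu(\df x)
\le N^3e^{Cr}|\nu|\,\mathbf R.
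\]
Here $C$ does not depend on $A_0$, so we can fix $A_0$ large enough that
$\mathbf E\le\mathbf R$.

When $\mathsf a(i)+\mathsf e(i)>0$, let $\Theta_{x,i}$ be the mixture of $\Delta_{ix/N}$
and $\Pi_{ix/N}$ with weights proportional to $\mathsf a(i)$ and $\mathsf e(i)$. Define
$\Theta'_{x,i}$ likewise with $\mathsf a'$. Both imitate $ix/N$. Adding and subtracting
$\mathbf E$ gives
\begin{equation}\label{eq:dec}
\begin{aligned}
\mathbf P&=(\mathbf R-\mathbf E)
+\int\sum_lw_l\sum_i\mathsf p_l(i)\,\mathbf U\otimes\Theta_{x,i}\,\nu(\df x),\\
\mathbf P'&=(\mathbf R-\mathbf E)
+\int\sum_lw_l\sum_i\mathsf p_l'(i)\,\mathbf U\otimes\Theta'_{x,i}\,\nu(\df x).
\end{aligned}
\end{equation}

\emph{Step 4: the coupling.}
For each of the first $n$ blocks, independently, draw data shared by the two walks. With
probability $|\mathbf R-\mathbf E|$, draw an entire common block from the normalization
of $\mathbf R-\mathbf E$. Otherwise, draw independently an initial portion, a point $x$
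and an index $l$, with laws proportional to $\mathbf U$, $\nu$ and $(w_l)$, and a vector
$g_1\sim\mathcal N(m,(1-r^{-2})V)$.

In the second case, complete the block of the first walk as follows. Draw independent
$J\sim\mathsf p_l/4$ and $g_2\sim\mathcal N(0,r^{-2}V)$. Then draw a final portion from
$\Theta_{x,J}$, conditioned on $g=g_1+g_2$. Complete the block of the second walk in the
same way, using $J'\sim\mathsf p_l'/4$, $g_2'$ and $\Theta'_{x,J'}$. By \eqref{eq:dec},
the blocks have the correct laws. Their displacements differ by $\xi-\xi'$, where
\[
\xi=g_2+(J-l-\tfrac32)x/N,\qquad\xi'=g_2'+(J'-l-\tfrac32)x/N.
\]

It remains to choose the joint law of the two completions. Given all shared data, $r\xi$
and $r\xi'$ are centered and have the same covariance matrix, which is at least $V$.
They are uniformly regular, since $\|rx/N\|\le2$. Apply Lemma~\ref{lem:Z} conditionally
to both sequences, and glue the couplings along their common Gaussian sequence. Draw the
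remaining variables of each block from their conditional law given the shared data and
$\xi$, or $\xi'$. With probability at least $1-2n^{-2}$, the starting points of
corresponding blocks differ by at most $Cr^{-1}\log n$.

Corresponding blocks either coincide, or have the same initial portion followed by final
portions that imitate $Jx/N$ and $J'x/N$. These two points are at most $3$ apart. With
probability at least $1-n^{-2}$, all the vectors $g$ in both walks have norm at most
$C\sqrt{\log n}$. So the curves formed by the first $n$ blocks are within Hausdorff
distance $C(r+r^{-1}\log n+\sqrt{\log n})$. These blocks contain at least $n$ steps of
the first walk. A block has more than $j$ steps with probability
$\omega^j\le e^{-j/r^3}$. Hence, with probability at least $1-n^{-2}$, they contain at
most $n'$ steps of the second walk. This completes the proof.

\subsection{Proof of Lemma~\ref{lem:embed}}

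Let $(y,s)\sim F$ and $u=(\Var y)^{-1}\Cov(y,s)$. Regularity bounds $\|u\|$ from above,
and bounds $v=\Var(s-u^\top y)$ from above and below. Let $G$ be a Gamma variable with
mean $\vartheta$ and variance $v$, independent of $W$. Put
\[
\sigma=\inf\{t\ge0:t-u^\top W(t)=G\}.
\]
Then $P(\sigma>t)\le P(G>t/2)+P(u^\top W(t)>t/2)\le Ce^{-ct}$. Also
\[
P(\|W(\sigma)\|>t)\le P(\sigma>t)+P\Big(\sup_{t'\le t}\|W(t')\|>t\Big)\le Ce^{-ct}.
\]
Wald's identities give $E(W(\sigma)\mid G)=0$ and $\Var W(\sigma)=(E\sigma)\Sigma'$.
Since $\sigma=G+u^\top W(\sigma)$, the vector $(W(\sigma),\sigma)$ has the same mean and
covariance as $F$. It is therefore regular, with a constant depending only on $d$ and
$c_0$.

Repeat the stopping rule with independent copies of $G$. By the strong Markov property,
this gives a random walk whose points lie on the graph of $W$. Apply Lemma~\ref{lem:Z}
to this walk and to the walk with step law $F$, and glue the two couplings. With
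probability at least $1-2n^{-2}$, every vertex of $\Pol_n(F)$ is within $C\log n$ of the
graph. With probability at least $1-n^{-2}$, every edge has length at most $C\log n$.

\section{Proofs for Section~\ref{ssec:proof}}\label{app:D}

\subsection{Proof of Lemma~\ref{lem:finite}}

Put $\ell=\log n$. We will choose a large constant $A$ depending only on $d$, then a
large constant $H$, and finally take $n$ large.

\emph{Step 1: truncation and scaling.}
Let $(\tilde Y,\tilde\zeta)$ have the law of $(Y-E(Y\mid R\le n),\zeta)$ given $R\le n$.
Since $\phi(x)/x$ and $\psi(x)/x$ are eventually nonincreasing,
\[
E(\|Y\|;R>n)\le C\phi(n)/n,\qquad E(\|Y\|^2+\zeta;R>n)\le C\psi(n)/n.
\]
At most $n$ pairs are completed by time $n$. So, outside an event of probability at most
$nP(R>n)$, the process $S^*$ can be kept within $C\phi(n)$ on $[0,n]$ of the reward
process $\tilde S$ of the modified pairs. Moreover, $E\tilde\zeta\to E\zeta$ and
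\begin{equation}\label{eq:Sn}
\Sigma_n:=\Var(\tilde Y)/E\tilde\zeta=I+O(\psi(n)/n).
\end{equation}

Let $a=2H^2\phi(n)/\ell$ and $Z=(\tilde Y/a,\tilde\zeta/a^2)$. Write
$|(y,s)|_*=\max\{\|y\|,|s|^{1/3}\}$. On $\{R\le n\}$ we have $\|\tilde Y\|\le2\phi(R)$
and $\phi(R)\le\phi(n)\ell^{-1}\log R$. Therefore
\[
|Z|_*\le H^{-1}\log R\le\ell.
\]
If $|Z|_*>1$, then also $a^2\le4\psi(R)\le CR^{1-\epsilon}$, where
$\epsilon=1/2-\kappa$ and $C$ does not depend on $H$. So $|Z|_*>u\ge1$ implies
$R=R^{1-\epsilon}R^\epsilon\ge a^2e^{\epsilon Hu}/C$. For large $H$, Markov's inequality
gives
\begin{equation}\label{eq:tail}
a^2P(|Z|_*>u)\le e^{-Au},\qquad u\ge1.
\end{equation}
Since $\phi(n)/\ell$ is bounded below, we may also assume that
$\lambda:=E\zeta/a^2\le1/4$. For large $n$, $1\le a^2\le n$.

\emph{Step 2: grouping.}
Call a copy of $Z$ \emph{large} if $|Z|_*>1$, and let $b=P(|Z|_*>1)$. Insert zero
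vectors, called markers, among the copies of $Z$, so that each term of the new i.i.d.\
sequence is a marker with probability $\lambda/(1+\lambda)$. End a group at each marker
and at each large term. The sum over a group is $\xi+J$, where $J$ is the last term and
$\xi$ is the sum of the geometric number of preceding terms. These two vectors are
independent. The law of $J$ is
\[
\rho=\{\lambda\delta_0+P(Z\in\cdot\,,\ |Z|_*>1)\}/(\lambda+b).
\]
By \eqref{eq:tail}, $\rho\{|x|_*>u\}\le e^{-Au}$ for $u\ge1$. Let
$\varsigma=P(Z\in\cdot\,,\ |Z|_*\le1)/(\lambda+b)$, $m=\int x\,\df\varsigma$ and
$Q=\int xx^\top\df\varsigma$. The formulas for geometric sums give
\begin{equation}\label{eq:geo}
E\xi=m,\qquad V:=\Var\xi=Q+mm^\top,\qquad
Ee^{u^\top\xi}=\Big\{1-\int(e^{u^\top x}-1)\,\df\varsigma\Big\}^{-1},
\end{equation}
the last whenever the integral is less than one. Consequently $\xi+J$ has mean
$(0,\vartheta)$, where $\vartheta=E\tilde\zeta/\{a^2(\lambda+b)\}$. Its first $d$
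coordinates have covariance matrix $\vartheta\Sigma_n$.

As $A$ and $n$ tend to infinity, $\vartheta\to1$, $\int\|x\|^2\df\rho\to0$,
$m\to(0,1)$, and the upper left $d\times d$ block of $Q$ tends to $I$. The last diagonal
entry of $Q$ is at most the last coordinate of $m$, because $s^2\le s$ on $[0,1]$. So
every limit point of $V$ has the form $Q_\infty+\operatorname{diag}(0,\dots,0,1)$, where
$Q_\infty\succeq0$ has upper left block $I$ and last diagonal entry at most one. These
matrices are positive definite and form a compact set depending only on $d$. Also, for
$\|u\|\le1/2$, the integral in \eqref{eq:geo} is at most $u^\top m+u^\top Qu$. Hence there
is $c_0=c_0(d)$ such that, for all large $A$ and $n$,
\[
\xi\text{ is $c_0$-regular},\qquad V\preceq c_0I,\qquad
\tfrac12\le\vartheta\le2,\qquad\int\|x\|^2\df\rho\le1.
\]
Fix such an $A$ that also satisfies $A\ge2A_0(d,c_0)$ and
$e^{-A}+\sum_{r\ge2}r^8e^{-Ar/2}\le1/2$.

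Let $F$ be the law of $\xi+J$. We claim that, with probability at least $1-Cn^{-2}$,
\begin{equation}\label{eq:graph}
\exc\big(\{(\tilde S(t)/a,t/a^2):0\le t\le n\},\Pol_{2n}(F)\big)\le C\ell.
\end{equation}
By a binomial tail bound, the first $2n$ groups contain more than $n$ pairs, except with
exponentially small probability. They then cover the time interval in question. Let
$\xi_{(i)}$ be the partial sums of the terms that make up $\xi$. Since the number of
these terms is geometric,
\[
E\sum_ie^{u^\top\xi_{(i)}}=\frac{1+\lambda}{\lambda+b}\,Ee^{u^\top\xi}\le Cn,
\qquad\|u\|\le1/c_0.
\]
By Markov's inequality, all these partial sums in the first $2n$ groups have norm at
most $C\ell$, with probability at least $1-n^{-2}$. The spatial part of $J$ has norm at
most $\ell$. So, during each group, both $\tilde S/a$ and the spatial part of the
corresponding edge stay within $C\ell$ of their common initial value. This proves
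\eqref{eq:graph}.

\emph{Step 3: removing the large terms.}
Let $\gamma=\mathcal N(m,V)$. Apply Lemma~\ref{lem:Z} to the vectors $\xi$,
independently of the vectors $J$. With probability at least $1-n^{-2}$, this gives
$\exc(\Pol_{2n}(F),\Pol_{2n}(\gamma*\rho))\le C\ell$.

For $r=2,4,8,\dots$ with $r<2\ell$, let $\nu_r$ be the restriction of $\rho$ to
$\{r/2<|x|_*\le r\}$. These measures exhaust $\rho$ away from $0$, and
$|\nu_r|\le e^{-Ar/2}\le e^{-A_0r}$. Apply Lemma~\ref{lem:stage} to $\nu_2,\nu_4,\dots$
in turn, each time to the measure produced by the preceding application. Its hypotheses
persist: the first two moments do not change, the mass at $0$ stays at least $1/2$ by
the choice of $A$, and the later $\nu_r$ are still dominated by the current measure.

There are at most $\log_2(2\ell)$ applications. While the number of steps is at most
$n^2$, each application multiplies it by at most $C\ell^4$. Starting from $2n$, it
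therefore stays at most $n^2$ when $n$ is large. The errors add up to at most
\[
C\sum_r\big(r+\ell/r+\sqrt\ell\big)\le C\ell.
\]
The final measure $\rho^\circ$ lives on the unit ball. So $\gamma*\rho^\circ$ is regular,
uniformly in $n$, and has the mean and covariance of $F$. Apply Lemma~\ref{lem:embed} to
its first $n^2$ steps and glue all the couplings. With probability at least
$1-Cn^{-2}\log\ell$, each point $(\tilde S(t)/a,t/a^2)$, $t\le n$, is then within $C\ell$
of the graph of a Brownian motion $W$ of covariance $\Sigma_n$.

\emph{Step 4: conclusion.}
With probability at least $1-n^{-2}$, the increments of $W$ over subintervals of
$[0,2n]$ of length at most $C\ell$ have norm at most $C'\ell$. Therefore
\[
\sup_{t\le n}\|\tilde S(t)-aW(t/a^2)\|\le Ca\ell\le C\phi(n).
\]
Write $aW(t/a^2)=\Sigma_n^{1/2}B(t)$, where $B$ is a standard Brownian motion. By
\eqref{eq:Sn}, with probability at least $1-n^{-2}$,
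\[
\sup_{t\le n}\|(\Sigma_n^{1/2}-I)B(t)\|\le C\frac{\psi(n)}n\sqrt{n\ell}=o(\phi(n)),
\]
because $\kappa<1/2$. Apart from the truncation event, the exceptional probabilities
add up to at most $1/n$ for large $n$. This proves the lemma.

\end{document}
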